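# Hybrid Newton-Type Method with a Nondifferentiable Merit Function: A Dichotomy for a Class of NCP-Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pieraccini's hybrid method combines finite difference Newton steps, with a bounded number of linesearch trials, and coordinate search. Its convergence theory requires a continuously differentiable merit function. We determine how far this requirement can be relaxed for complementarity problems, within the class of piecewise smooth NCP-functions $\phi$ whose generalized gradients are nonnegative and bounded away from zero. If $\phi^2$ has no convex kink in its second variable, the unmodified method converges globally for every smooth uniform P-function. If it has one, no finite set of poll directions repairs the method: in every dimension $n\ge4$, it converges to nonstationary points from an open set of starting points on some symmetric positive definite linear problem. In this second case, for $n\geq 3$, the number of fixed directions needed for global convergence on all such linear problems with condition number at most $\kappa$ lies between $(c\kappa)^{n-2}$ and $(2e\kappa)^n$. Here $c>0$ depends only on $\phi$ and the linesearch parameters.

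**Keywords:** Complementarity problems, hybrid methods, direct search, nondifferentiable merit functions, lower bounds.

## 1 Introduction

Given a $C^1$-function $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

If $\phi:\mathbb R^2\to\mathbb R$ vanishes exactly where $\min(a,b)=0$, then (1) is equivalent to the system

$$H(x)=0,\qquad H_i(x)=\phi(x_i,F_i(x)).$$

The natural merit function of this system is

$$\theta(x)=\tfrac12\|H(x)\|^2=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad \psi=\tfrac12\phi^2 .$$

Pieraccini (Ref. 1) globalized the finite difference Newton method of Ref. 2 for composite systems of this kind. When a few linesearch trials fail, her method compares the values of $\theta$ at the points $x\pm\varepsilon e_j$, which have already been used for the finite differences. The analysis assumes that $\theta$ is a $C^1$-function. This holds for the Fischer-Burmeister function (Ref. 3), but not for the minimum function. The extension to nondifferentiable merit functions is proposed at the end of Ref. 1.

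Several methods avoid the difficulty by changing the algorithm. Newton directions for the minimum function can be paired with a different, smooth merit function (Ref. 4). Ref. 5 gives a Newton-type method in which the merit function of the linesearch need not be differentiable. In Ref. 6, descent directions are obtained from systems of linear inequalities.

On the direct search side, variants of the Dennis-Woods example show that coordinate search can stall at a kink (Refs. 7-8). The known remedies are dense sets of directions (Ref. 9) and directions adapted to the kinks (Ref. 10). Separable nonsmooth terms, however, are harmless for coordinate descent (Ref. 11). These works do not identify the NCP-functions for which the inexpensive method of Ref. 1 works, or the number of directions needed for the others.

We answer both questions for the admissible functions of Definition 1.1 below. The answer depends only on whether the slope of some function $b\mapsto\psi(a,b)$ has an upward jump, which we call a convex kink.

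- If there is no convex kink, the original method converges globally for every $C^1$ uniform P-function (Section 2). Concave kinks are allowed, and so are creases of either type along lines $a=\text{const}$.
- If there is one, the method fails from an open set of starting points on some symmetric positive definite linear problem (Section 3). This holds for every $n\ge4$, every finite poll set and every bound on the number of linesearch trials.
- In that case the number of fixed poll directions needed for convergence from every starting point is exponential in $n$, even for a fixed, sufficiently large condition number. Section 4 gives upper and lower bounds whose bases agree up to a constant factor.

Section 5 contains examples. In particular, every piecewise affine admissible function is on the negative side, and $\phi(a,b)$ and $\phi(b,a)$ can be on opposite sides. Section 6 lists some open questions.

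We write $\|\cdot\|$ for the 2-norm and $\mathbf 1$ for the vector of ones, and we put $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. The Clarke generalized gradient (Ref. 12) is denoted by $\partial$, and $x$ is *stationary* if $0\in\partial\theta(x)$.

A continuous function $f$ is *piecewise smooth* near $z$ if, on a neighborhood of $z$, its value always equals that of one of finitely many $C^1$-functions. These are its *pieces*, and a piece is *active* at the points where it equals $f$.

**Proposition 1.1** (Refs. 13-14) *A function $f$ which is piecewise smooth near $z$ is Lipschitzian near $z$ and semismooth at $z$. Each directional derivative of $f$ at $z$ equals that of an active piece, and $\partial f(z)$ is contained in the convex hull of the gradients of the active pieces.*

**Definition 1.1** *A locally Lipschitzian function $\phi:\mathbb R^2\to\mathbb R$ is admissible if:*

*(A1) $\phi(a,b)=0$ if and only if $\min(a,b)=0$;*

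*(A2) there is $m>0$ such that $u\ge0$, $v\ge0$ and $u+v\ge m$ for all $z$ and all $(u,v)\in\partial\phi(z)$;*

*(A3) $\phi$ is piecewise smooth near every $z\ne0$.*

Replacing $\phi$ by $-\phi$ does not change the method. Up to this sign, the minimum function, the Fischer-Burmeister function and the family of Ref. 15 are admissible.

By (A2) and the mean value theorem, $\phi$ is nondecreasing in each variable and increases at rate at least $m$ along $(1,1)$. Hence $\phi$ has the sign of $\min(a,b)$, and

$$|\phi(a,b)|\ge m|\min(a,b)|\ge m\,b_- . \tag{2}$$

Near a zero of $\phi$, the Lipschitz constant of $\psi$ is arbitrarily small. Together with (A3), this shows that the left and right partial derivatives $\psi_b^-$ and $\psi_b^+$ with respect to $b$ exist everywhere.

**Definition 1.2** *A point $z$ is a convex kink of $\psi$ if $\psi_b^-(z)<\psi_b^+(z)$.*

Only the second variable enters this definition. At a convex kink, $\phi(z)\neq0$.

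A matrix $A$ is a *P-matrix* if every $d\ne0$ has an index $i$ with $d_i(Ad)_i>0$. In this case $A^T$ is also a P-matrix. The function $F$ is a *uniform P-function* if, for some $\mu_0>0$ and all $x,y$,

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu_0\|x-y\|^2 .$$

For such a function, every $F'(x)$ is a P-matrix and (1) has a unique solution $x^*$ (Ref. 14). The next proposition is standard (see Ref. 16), and we include its proof for our class.

**Proposition 1.2** *Let $\phi$ be admissible and let $F$ be a $C^1$ uniform P-function. Then the level sets of $\theta$ are compact. If $U=\operatorname{diag}(u_i)$ and $V=\operatorname{diag}(v_i)$ satisfy*

$$(u_i,v_i)\in\partial\phi(x_i,F_i(x)),\qquad i=1,\dots,n, \tag{3}$$

*then $U+VF'(x)$ is nonsingular. The only stationary point of $\theta$ is $x^*$.*

**Proof.** Suppose that a level set contains an unbounded sequence $x^\nu$. Along a subsequence, $|x^\nu_i|\to\infty$ for $i$ in a nonempty set $J$, and the other components are bounded. By (2), $F_i(x^\nu)$ is bounded for $i\in J$. Let $y^\nu$ be obtained from $x^\nu$ by setting the components in $J$ to zero. The uniform P-property gives $\mu_0\|x^\nu-y^\nu\|^2\le C\|x^\nu-y^\nu\|$ for a constant $C$, a contradiction.

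If $(U+VF'(x))d=0$, then (A2) gives $d_i(F'(x)d)_i\le0$ for all $i$, so $d=0$. Finally, every element of $\partial\theta(x)$ has the form $(U+VF'(x))^TH(x)$. $\square$

## 2 Hybrid Method

Fix $\beta,\lambda\in(0,1)$ and an integer $M\ge0$. Let $F_h(x)$ be the matrix with columns $(F(x+he_j)-F(x))/h$.

A *Newton trial* at $x$ with increment $h$ chooses $U,V$ as in (3) and solves

$$(U+VF_h(x))\,d=-H(x).$$

It succeeds if the matrix is nonsingular and

$$\|H(x+\lambda^jd)\|<(1-\lambda^j\beta)\|H(x)\|$$

for some $j\in\{0,\dots,M\}$. The least such $j$ gives the new point.

A *poll* of a set of directions $s$ with steplength $\varepsilon$ succeeds if the smallest of the values $\theta(x+\varepsilon s)$ is less than $\theta(x)$. A point attaining that value is then the new point.

Let $\mathcal D=\mathcal D_1\cup\mathcal D_2$ be a nonempty finite set of nonzero vectors. Given $x_k$ and $\varepsilon_k>0$, an iteration performs the following steps until the first success.

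*Step 0.* If $H(x_k)=0$, stop.

*Step 1.* Make a Newton trial with $h=\varepsilon_k$.

*Step 2.* Poll $\mathcal D_1$ with steplength $\varepsilon_k$.

*Step 3.* Make a Newton trial with $h=-\varepsilon_k$.

*Step 4.* Poll $\mathcal D_2$ with steplength $\varepsilon_k$.

*Step 5.* Halve $\varepsilon_k$ and return to Step 1.

After a successful poll, $\varepsilon_{k+1}=\varepsilon_k$. After a successful Newton trial,

$$\varepsilon_{k+1}=\min(\varepsilon_k,\|x_{k+1}-x_k\|,\|H(x_k)\|). \tag{4}$$

The method of Ref. 1 uses the *coordinate poll set* $\mathcal D_1=\{e_1,\dots,e_n\}$, $\mathcal D_2=-\mathcal D_1$, and takes the pairs in (3) from the B-subdifferential. Our positive and negative results hold for every choice in (3). A *run* is any execution of the method. If a run stops at $x_k$, or halves the steplength there forever, we say that it converges to $x_k$.

The first lemma is the usual lattice argument for pattern search (Ref. 17), combined with the decrease estimate for Newton steps from Ref. 1.

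**Lemma 2.1** *Let $\phi$ be admissible, let $F$ be a $C^1$ uniform P-function, and let $\mathcal D\subset\mathbb Z^n$. If a run does not converge to $x^*$, there are points $y^\nu\to\bar x$ with $H(\bar x)\ne0$ and numbers $\delta_\nu\downarrow0$ such that*

$$\theta(y^\nu+\delta_\nu s)\ge\theta(y^\nu)\qquad\text{for all }s\in\mathcal D. \tag{5}$$

**Proof.** The run stays in a compact level set and $\|H\|$ decreases along it. Since the run does not converge to $x^*$, $\|H\|$ stays bounded away from zero. A Newton step multiplies $\|H\|$ by less than $1-\lambda^M\beta$, so there are finitely many Newton steps.

After the last one, the iterates obtained with a fixed steplength are distinct points in a bounded part of a translated lattice. Hence Step 5 is reached infinitely often. Take a convergent subsequence of the points at which this happens. $\square$

The next lemma shows that the absence of convex kinks implies a locally uniform approximate concavity in $b$. This is the concave, one-variable counterpart of the property studied in Ref. 18.

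**Lemma 2.2** *Let $\phi$ be admissible and suppose that $\psi$ has no convex kink. For every $\bar z$ and $\eta>0$, there is an open square $Q$ centered at $\bar z$ such that*

$$\psi(a,b')\le\psi(a,b)+\psi_b^+(a,b)(b'-b)+\eta|b'-b|$$

*for all $(a,b),(a,b')\in Q$.*

**Proof.** If $\phi(\bar z)=0$, take a square on which $\psi$ has Lipschitz constant at most $\eta/2$.

Otherwise, let $\Sigma$ be the finite set of $b$-derivatives at $\bar z$ of the active pieces of $\psi$. We may assume that distinct elements of $\Sigma$ differ by more than $\eta$. Choose $Q$ so that all values of $\psi_b^\pm$ on $Q$ are at distance less than $\eta/2$ from $\Sigma$. Put $g=\psi(a,\cdot)$. We claim that, within $Q$,

$$g'_-(t_2)\le g'_+(t_1)+\eta\qquad\text{if }t_1<t_2 .$$

If not, the interval $(g'_+(t_1),g'_-(t_2))$ contains a number $p$ at distance at least $\eta/2$ from $\Sigma$. The function $g(t)-pt$ attains its minimum over $[t_1,t_2]$ at an interior point, where $g'_-\le p\le g'_+$. Since there is no convex kink, both derivatives equal $p$. This contradicts the choice of $Q$.

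Thus $g'(t)\le g'_+(b)+\eta$ for almost all $t>b$, and $g'(t)\ge g'_-(b)-\eta\ge g'_+(b)-\eta$ for almost all $t<b$. Integration gives the result. $\square$

**Theorem 2.1** *Let $\phi$ be admissible and suppose that $\psi$ has no convex kink. Let $F$ be a $C^1$ uniform P-function. Then, for all $x_0$ and $\varepsilon_0>0$, every run with the coordinate poll set converges to $x^*$.*

**Proof.** Suppose not, and take $y^\nu$, $\delta_\nu$ and $\bar x$ from Lemma 2.1. Let $A=F'(\bar x)$ and $\sigma_i=\operatorname{sign}H_i(\bar x)$. Passing to a subsequence, we may assume that

$$\psi_b^+(y_i^\nu,F_i(y^\nu))\to p_i,\qquad i=1,\dots,n.$$

By (A2), each $p_i$ is either zero or has sign $\sigma_i\neq0$.

If $p\ne0$, choose $j$ with $p_j(A^Tp)_j>0$ and set $\tau=0$. If $p=0$, choose any $j$ with $\sigma_j\ne0$ and set $\tau=1$.

Near $(\bar x_j,F_j(\bar x))$, the function $\sigma_j\psi$ is nondecreasing in each variable and increases along $(1,1)$ at rate at least some $c>0$. For $(a,b)$ near that point and small $\delta>0$, it follows that

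$$\psi(a-\sigma_j\delta,b)\le\psi(a-\sigma_j\tau\delta,b)\le\psi(a,b+\sigma_j\tau\delta)-c\tau\delta . \tag{6}$$

Take $s=-\sigma_je_j$. Then

$$F_i(y^\nu+\delta_\nu s)=F_i(y^\nu)-\sigma_j\delta_\nu A_{ij}+o(\delta_\nu).$$

Apply (6) to the $j$-th term of $\theta(y^\nu+\delta_\nu s)$. After this, every term has the same first argument as in $\theta(y^\nu)$, so Lemma 2.2 applies to all of them. We obtain

$$\limsup_{\nu\to\infty}\frac{\theta(y^\nu+\delta_\nu s)-\theta(y^\nu)}{\delta_\nu}\le-\sigma_j(A^Tp)_j+\tau(|p_j|-c).$$

The right-hand side is negative in both cases, which contradicts (5). $\square$

The local analysis follows the standard lines of Refs. 1-2 and needs no smoothness of $\theta$.

**Theorem 2.2** *In addition to the assumptions of Theorem 2.1, let $\phi$ be semismooth at the origin. Then every run stops at $x^*$ or converges to it Q-superlinearly.*

**Proof.** Consider a run which does not stop. By Theorem 2.1, it has infinitely many iterates and $x_k\to x^*$. Moreover $\varepsilon_k\to0$. Otherwise there would be finitely many halvings and, by (4), finitely many Newton steps, which the lattice argument excludes.

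Let $W_k$ and $d_k$ be the matrix and direction of the first Newton trial at $x_k$. By Proposition 1.2 and the upper semicontinuity of $\partial\phi$, the inverses $W_k^{-1}$ exist and are bounded for large $k$. Semismoothness gives

$$H(x_k)=W_k(x_k-x^*)+o(\|x_k-x^*\|). \tag{7}$$

Hence $\|x_k+d_k-x^*\|=o(\|x_k-x^*\|)$ and $\|x_k-x^*\|=O(\|H(x_k)\|)$. It follows that $\|H(x_k+d_k)\|=o(\|H(x_k)\|)$, so the full step is accepted for all large $k$. $\square$

## 3 Failure from an Open Set

We now show that a single convex kink, however weak, destroys global convergence. The first lemma selects a kink with a simple local structure.

**Lemma 3.1** *Let $\phi$ be admissible and suppose that $\psi$ has a convex kink. Then there are a convex kink $z_1=(a_1,b_1)$, with slopes $p_\pm=\psi_b^\pm(z_1)$, and a continuous function $\gamma$ with $\gamma(a_1)=b_1$, such that the following holds. As $(a,b)\to z_1$, both one-sided $b$-derivatives of $\psi$ tend to $p_+$ on the region $b>\gamma(a)$, and to $p_-$ on the region $b<\gamma(a)$.*

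**Proof.** Fix a family of pieces of $\psi$ on an open set containing a convex kink. Among the convex kinks in this set, choose $z_1$ with the fewest active pieces. Shrink the neighborhood and discard the pieces which are inactive at $z_1$. By minimality, all the remaining pieces are active at every nearby convex kink.

Choose pieces $f_\pm$ whose $b$-derivatives at $z_1$ are $p_\pm$. By the implicit function theorem, the set $\{f_+=f_-\}$ is locally a graph $b=\gamma(a)$.

Choose $p\in(p_-,p_+)$ different from the $b$-derivatives of all pieces at $z_1$. Then $\psi_b^\pm\ne p$ near $z_1$. The function $\psi(a_1,b)-pb$ has a strict local minimum at $b_1$. Hence, for every $a$ near $a_1$, the function $\psi(a,b)-pb$ has a local minimum near $b_1$. At that point $\psi_b^-<p<\psi_b^+$, so it is a convex kink. All pieces are active there, and in particular the point is $(a,\gamma(a))$. Thus all pieces agree on the graph.

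Consequently, two pieces with different $b$-derivatives at $z_1$ differ at every nearby point off the graph. Consider the region

$$|a-a_1|<r,\qquad 0<b-\gamma(a)<r,$$

with $r$ small. Label each of its points by the common $b$-derivative at $z_1$ of the pieces active there. This partitions the region into finitely many relatively closed sets. The region is connected, so only one label occurs, and the segment $a=a_1$ shows that it is $p_+$. The region below the graph is treated in the same way. The conclusion follows from Proposition 1.1. $\square$

**Lemma 3.2** *Let $\phi$ be admissible. There is $b_0>0$ such that $v=0$ for all $(u,v)\in\partial\phi(0,b_0)$. There is also a point $z_2$ near which $\phi$ is a $C^1$-function, with $\phi(z_2)\ne0$ and $\phi_b(z_2)>0$.*

**Proof.** On a short open segment of the positive $b$-axis, choose a point $(0,b_0)$ with the fewest active pieces. These pieces are active at all nearby points of the axis, so they vanish there. Their $b$-derivatives at $(0,b_0)$ are therefore zero, and Proposition 1.1 gives the first assertion.

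Symmetrically, there is $a_0>0$ such that $u=0$, and hence $v\ge m$, on $\partial\phi(a_0,0)$. Thus $v>0$ at all nearby points. Take a small nearby disc which misses the axes. It is covered by the finitely many closed sets on which the individual pieces are active. One of these sets has an interior point $z_2$ in the disc. $\square$

**Theorem 3.1** *Let $\phi$ be admissible and suppose that $\psi$ has a convex kink. Let $n\ge4$, and let the finite poll set $\mathcal D$ and the parameters $\beta,\lambda,M$ be given. Then there are a symmetric positive definite matrix $A$, a vector $q$ and a nonempty open set $\Omega$ with the following property. For $F(x)=Ax+q$, every run with $x_0\in\Omega$ and any $\varepsilon_0>0$ converges to a point which is not stationary for $\theta$.*

**Proof.** Take $z_1,z_2,b_0$ from the two lemmas, and put $z_i=(0,b_0)$ for $i\ge3$. Write $z_i=(\bar x_i,\bar F_i)$, and let

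$$\bar\theta=\psi(z_1)+\psi(z_2),\qquad\Lambda=\sqrt{2\bar\theta+2}\,/m .$$

By (2),

$$\psi(a,b)>\bar\theta+1\qquad\text{if }b<-\Lambda. \tag{8}$$

The problem will be

$$F(x)=\bar F+A(x-\bar x),\qquad A=A_0+Rww^T,$$

where $R>0$ and $A_0$ is the symmetric positive definite matrix of the quadratic form

$$(x_1+\Gamma x_3-\Gamma x_4)^2+\sum_{i\ge2}x_i^2 .$$

We choose $w$, $\Gamma$ and $R$ in this order. Define

$$\Theta(x,t)=\sum_i\psi\bigl(x_i,\ \bar F_i+(A_0(x-\bar x))_i+tw_i\bigr),\qquad t(x)=Rw^T(x-\bar x).$$

Then $\theta(x)=\Theta(x,t(x))$, and $\Theta$ does not depend on $R$. The first two components will form a sharp valley in the variable $t$. The next two will make long steps fail.

*(i) Choice of $w$.* Set $w_1=1$, and require $p=-w_2\psi_b(z_2)$ to lie in the open middle third of $(p_-,p_+)$. Uniformly over these $w_2$,

$$\psi(\bar x_1,\bar F_1+t)+\psi(\bar x_2,\bar F_2+tw_2)\ge\bar\theta+\tfrac13(p_+-p_-)|t|+o(t).$$

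Hence there is $\rho>0$ such that the left-hand side exceeds $\bar\theta$ for $0<|t|\le\rho$. Require also $w_3>K$ and $w_4<-K$, where $K=(b_0+\Lambda)/\rho$. By (8),

$$\Theta(\bar x,t)>\bar\theta\qquad\text{for all }t\ne0. \tag{9}$$

These requirements define a nonempty open set of vectors $(w_2,\dots,w_n)$. By avoiding finitely many affine hyperplanes, we can choose $w$ and $\omega>0$ so that

$$|w^Ts|\ge\omega\qquad\text{for all nonzero }s\in\mathcal D\cup(\mathcal D+\mathcal D). \tag{10}$$

*(ii) Choice of $\Gamma$.* Since $F$ is affine, $F_h=A$. A Newton direction $d$ and the number $\mu=Rw^Td$ satisfy

$$(U+VA_0)d+\mu Vw=-H(x),\qquad w^Td-\mu/R=0 . \tag{11}$$

Consider the limiting systems in which $1/R=0$, $H_i(x)=\phi(z_i)$ and $(u_i,v_i)\in\partial\phi(z_i)$. By Lemma 3.2, their rows $i=3,\dots,n$ give $d_i=0$. The remaining equations are

$$(u_i+v_i)d_i+\mu v_iw_i=-\phi(z_i)\quad(i=1,2),\qquad d_1+w_2d_2=0 .$$

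These equations do not involve $\Gamma$. They are nonsingular, because $\sum_{i\le2}v_iw_i^2/(u_i+v_i)>0$.

We claim that $d_1\ne0$. Otherwise $d_2=0$ as well, and multiplying the $i$-th equation by $\phi(z_i)$ gives

$$\mu v_1\phi(z_1)<0,\qquad -\mu p<0 .$$

Then $p$ and $\phi(z_1)$ have opposite signs. This is impossible, since $p_-$ and $p_+$ are nonnegative multiples of $\phi(z_1)$.

By compactness, $|d_1|$ is bounded away from zero and $\mu$ is bounded, over all limiting systems. The third and fourth components of $A_0d+\mu w$ are $\Gamma d_1+\mu w_3$ and $-\Gamma d_1+\mu w_4$. Fix $\Gamma$ so large that one of them is always less than $-\lambda^{-M}(b_0+\Lambda+1)$.

For finite $R$ we have $Ad=A_0d+\mu w$. The solution of a nonsingular system depends continuously on its data, and $\partial\phi$ is upper semicontinuous. Hence (8) and (11) give $r_0>0$ such that, for all large $R$, every Newton direction $d$ at $x$ satisfies

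$$\theta(x+\lambda^jd)>\bar\theta+1\quad(j=0,\dots,M)\qquad\text{if }\|x-\bar x\|\le r_0,\ |t(x)|\le r_0. \tag{12}$$

*(iii) The valley.* Let $t^*(x)=\gamma(x_1)-\bar F_1-(A_0(x-\bar x))_1$, and let $(x,t)\to(\bar x,0)$. The $t$-derivative of the first term of $\Theta$ tends to $p_+$ for $t>t^*(x)$ and to $p_-$ for $t<t^*(x)$. That of the second term tends to $-p$, and those of the other terms tend to zero.

After reducing $r_0$, there is therefore $c>0$ such that

$$|\Theta(x,t)-\Theta(x,t')|\ge c|t-t'| \tag{13}$$

whenever $\|x-\bar x\|\le r_0$ and $t,t'\in[-r_0,r_0]$ lie on the same closed side of $t^*(x)$. We may also assume that, on this set, $\Theta$ has a Lipschitz constant $L$ and its first term is positive.

By (2), $\Theta(x,t)\to\infty$ as $|t|\to\infty$, uniformly for $x$ near $\bar x$. Together with (9), this gives $r\in(0,r_0]$ and $\delta\in(0,1)$, independent of $R$, such that $|t(x)|\le r_0$ on

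$$S=\{x:\|x-\bar x\|\le r,\ \theta(x)<\bar\theta+\delta\}.$$

Let $\Omega=\{x\in S:\|x-\bar x\|<r/2\}$. This set is open and contains $\bar x$. By (12), every Newton trial at a point of $S$ fails.

*(iv) Length of a run.* All constants below are independent of $R$, which is taken large. Put $\Delta=\max_{s\in\mathcal D}\|s\|$.

For $s\in\mathcal D$, one of $(As)_3$ and $(As)_4$ is at most $-RK\omega/2$. Also, $F$ is bounded on $S$ independently of $R$. By (8), a successful poll from a point of $S$ therefore has steplength

$$\varepsilon\le T/R \tag{14}$$

for a constant $T$.

Now let $x,x',x''\in S$ be joined by two consecutive successful polls with the same steplength $\varepsilon$. Since $\theta$ decreases strictly, $x''\ne x$. By (10), the numbers $t(x),t(x'),t(x'')$ are pairwise at distance at least $\omega R\varepsilon$. Two of them lie on the same side of $t^*(x)$. For each of the three points $y$, we have $|\theta(y)-\Theta(x,t(y))|\le2L\Delta\varepsilon$. Thus (13) gives

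$$\theta(x)-\theta(x'')\ge c\omega R\varepsilon-4L\Delta\varepsilon\ge\tfrac12c\omega R\varepsilon . \tag{15}$$

Consider a run with $x_0\in\Omega$ and $x_0,\dots,x_k\in S$. Group the steps with equal steplength into consecutive pairs. By (15), the steplengths of all paired steps add up to at most $4(\bar\theta+1)/(c\omega R)$. At most one step is left over for each steplength. Since steplengths change only by halving, (14) bounds the sum for these steps by $2T/R$.

The path from $x_0$ to $x_k$, together with the next step if there is one, thus has length at most

$$\frac{\Delta}{R}\left(\frac{4(\bar\theta+1)}{c\omega}+3T\right).$$

Fix $R$ so that this is less than $r/2$. By induction, the run stays in $S$ and has finite length. Its limit satisfies $\|x-\bar x\|\le r_0$ and $|t(x)|\le r_0$, so $H_1(x)\ne0$. By Proposition 1.2, the limit is not stationary. $\square$

Theorems 2.1 and 3.1 give the following characterization.

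**Corollary 3.1** *Let $\phi$ be admissible and fix $\beta,\lambda,M$. The following statements are equivalent.*

*(a) The function $\psi$ has no convex kink.*

*(b) With the coordinate poll set, every run converges to the solution, in every dimension and for every $C^1$ uniform P-function.*

*(c) There are $n\ge4$ and a finite poll set in $\mathbb R^n$ such that, for every symmetric positive definite linear problem of dimension $n$, the starting points from which some run converges to the solution form a dense set.*

**Remark 3.1** By (12), the merit values at all Newton trial points exceed $\theta(x_0)$. Hence Theorem 3.1 remains true for a nonmonotone linesearch with the same trial points, provided that its reference value does not exceed the largest previous merit value.

## 4 Number of Poll Directions

The condition number in Theorem 3.1 depends on the poll set. We now bound it in advance.

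Fix $\phi,\beta,\lambda,M$. Let $\mathcal P(n,\kappa)$ be the class of problems with $F(x)=Ax+q$, where $A\in\mathbb R^{n\times n}$ is symmetric positive definite with spectral condition number at most $\kappa$. Let $N(n,\kappa)$ be the least cardinality of a poll set for which every run, for all $x_0$ and $\varepsilon_0>0$, converges to the solution of every problem in this class.

**Theorem 4.1** *Let $\phi$ be admissible. If $\psi$ has no convex kink, then $N(n,\kappa)\le2n$. Otherwise there is $c>0$, depending only on $\phi$, $\lambda$ and $M$, such that*

$$(c\kappa)^{n-2}\le N(n,\kappa)\le(2e\kappa)^n\qquad\text{for all }n\ge3,\ \kappa\ge1 .$$

**Proof.** The first assertion follows from Theorem 2.1.

*(i) Upper bound.* Let $\mathcal D$ consist of the integer vectors $s$ with no zero component and $\|s\|_1\le\kappa n$. Then

$$|\mathcal D|=2^n\binom{\lfloor\kappa n\rfloor}{n}\le(2e\kappa)^n .$$

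We claim that, for every matrix $A$ of the class and every $\sigma\in\{-1,1\}^n$, some $s\in\mathcal D$ satisfies

$$\sigma_is_i<0,\qquad\sigma_i(As)_i<0,\qquad i=1,\dots,n. \tag{16}$$

By scaling and changing the signs of coordinates, we may assume that $\sigma=-\mathbf 1$ and that the eigenvalues of $A$ lie in $[1,\kappa]$. We use the counting argument of the perceptron theorem (Ref. 19). Start with $s=\mathbf 1$, and add $e_i$ to $s$ whenever $(As)_i\le0$. Each addition raises $s^TAs$ by at most $\kappa$. Therefore, at all times,

$$\|s\|_1^2/n\le s^TAs\le\kappa\|s\|_1 .$$

The process thus ends with $\|s\|_1\le\kappa n$ and $As>0$, which proves the claim.

Suppose that a run does not converge to the solution, and apply Lemma 2.1. Choose $\sigma$ with $\sigma_iH_i(\bar x)\ge0$ for all $i$, and choose $s$ as in (16). Consider the step from $y^\nu$ to $y^\nu+\delta_\nu s$. By (A2), each term of $\theta$ with $H_i(\bar x)\ne0$ decreases by at least a fixed multiple of $\delta_\nu$. The other terms change by $o(\delta_\nu)$. This contradicts (5).

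*(ii) A family of problems.* Let $z=(a,b)$ be a convex kink, and now let $\sigma=\operatorname{sign}\phi(z)$. Choose an interval $I=[w_-,w_+]$, with $0<w_-<w_+$, such that $\sigma I\subset(\psi_b^-(z),\psi_b^+(z))$. There are $\omega,L>0$ such that

$$\psi'\bigl(z;(\alpha,t+t')\bigr)\ge\sigma pt+\omega|t|-L(|\alpha|+|t'|) \tag{17}$$

for all $p\in I$ and all real $\alpha,t,t'$.

Put $\ell=n-1$, and write vectors as $s=(s',s_n)$ with $s'\in\mathbb R^\ell$. For $w,y\in I^\ell$, let $\Pi$ be the orthogonal projector of $\mathbb R^\ell$ onto $w^\perp$. For $\Gamma>0$ and $R\ge1$, define

$$Bs=\Pi\bigl(s'+s_ny/\sqrt\ell\bigr),\qquad g=(w/\|w\|,\ \sigma\Gamma),\qquad A=I_n+gg^T+RB^TB .$$

The eigenvalues of $A$ lie in

$$\bigl[\,1,\ 2+\Gamma^2+R(1+w_+^2)\,\bigr]. \tag{18}$$

Let $\bar x=(a,\dots,a,0)$, and choose $q$ so that $F(\bar x)=(b,\dots,b,b_0)$, with $b_0$ as in Lemma 3.2. Then $\|H(\bar x)\|=\sqrt\ell\,|\phi(z)|>0$. The positive constants $C_i$ and $c_1$ below do not depend on $n,R,w,y$.

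*(iii) Newton trials at $\bar x$.* The last Newton equation gives $d_n=0$. The other equations read $W'd'=-\phi(z)\mathbf 1$, where

$$W'=U'+V'\Bigl((1+R)I_\ell-(R-1)\frac{ww^T}{\|w\|^2}\Bigr)$$

and $U',V'$ are the leading blocks of $U,V$.

The off-diagonal entries of $W'$ are nonpositive, and $W'w=(U'+2V')w>0$. Hence $W'$ is a nonsingular M-matrix, and its inverse is entrywise nonnegative (Ref. 20). The entries of $W'w$ lie between two positive constants. Applying the inverse to these bounds shows that the same is true of $(W')^{-1}\mathbf 1$, and hence of $-\sigma d'$.

Consider the vector

$$\zeta=\bigl((w_+/w_-)w-y,\ \sqrt\ell\,\bigr).$$

It satisfies $\zeta\ge0$, $B\zeta=0$ and $\|\zeta\|\le C_1\sqrt\ell$. The bounds on $d'$ give

$$\zeta^TAd=\zeta^Td+(g^T\zeta)(g^Td)\le(C_2-c_1\Gamma)\ell,\qquad\zeta^TF(\bar x)\le C_2\ell,$$

with $C_1,C_2,c_1$ independent of $\Gamma$. Suppose that $c_1\Gamma>C_2$ and $t\ge\lambda^M$. By (2) and $\zeta\geq 0$,

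$$\|H(\bar x+td)\|\ge-\frac{m\,\zeta^TF(\bar x+td)}{\|\zeta\|}\ge\frac{m\ell}{\|\zeta\|}\bigl(\lambda^M(c_1\Gamma-C_2)-C_2\bigr).$$

Since $\|\zeta\|\le C_1\sqrt\ell$, we can fix $\Gamma$, depending only on $\phi,\lambda,M$, so that the right-hand side exceeds $\|H(\bar x)\|$. Then every Newton trial at $\bar x$ fails.

*(iv) Polls at $\bar x$.* For $i\le\ell$,

$$(As)_i=R(Bs)_i+s_i+(g^Ts)w_i/\|w\| .$$

Apply (17) with $p=w_i$ and $t=R(Bs)_i$, and sum over $i\le\ell$. The linear terms cancel because $w^TBs=0$, and the last term of $\theta$ has derivative zero at $\bar x$. We obtain

$$\theta'(\bar x;s)\ge\omega R\|Bs\|_1-C_3\bigl(\|s'\|_1+\sqrt\ell\,|s_n|\bigr). \tag{19}$$

Choose $w$ and $y$ independently and uniformly in $I^\ell$, and let $\eta=C_3/(\omega R)$. We claim that, for each fixed $s\ne0$,

$$\operatorname{Prob}\{\theta'(\bar x;s)\le0\}\le(C_4\eta)^{\ell-1}. \tag{20}$$

By taking $C_4\ge2(1+w_+)$, we may assume that $(1+w_+)\eta\le1/2$. Put $\xi=s_n/\sqrt\ell$, and scale $s$ so that $\|s'\|_1+\ell|\xi|=\ell$.

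On the event in (20), inequality (19) gives a number $\tau$ with $\|s'+\xi y-\tau w\|_1\le\eta\ell$. This forces $|\tau|\le(2+w_+)/w_-$. After rounding $\tau$ to a multiple of $\eta$, we have

$$\|s'+\xi y-\tau w\|_1\le(1+w_+)\eta\ell \tag{21}$$

for one of at most $C_5/\eta$ fixed values of $\tau$. By the normalization of $s$, inequality (21) is possible only if

$$\max(|\xi|,|\tau|)\ge1/(2+4w_+).$$

Fix such a $\tau$. Condition on $w$ if $|\xi|\ge|\tau|$, and on $y$ otherwise. By (21), the other vector must lie in a 1-norm ball of radius $C_6\eta\ell$. The volume of this ball is

$$(2C_6\eta\ell)^\ell/\ell!\le(2eC_6\eta)^\ell .$$

Dividing by $(w_+-w_-)^\ell$ and summing over $\tau$ proves (20), since $\ell\ge2$.

If $|\mathcal D|<(C_4\eta)^{-(n-2)}$, then by (20) some pair $w,y$ gives $\theta'(\bar x;s)>0$ for all $s\in\mathcal D$. For this problem and all small $\varepsilon_0$, a run started at $\bar x$ never moves.

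Finally, let $R=(\kappa-2-\Gamma^2)/(1+w_+^2)$. For $\kappa$ above a constant $\kappa_0$, this is at least $1$ and at least a fixed multiple of $\kappa$. By (18), the problem belongs to $\mathcal P(n,\kappa)$, and the lower bound follows. For $\kappa\le\kappa_0$, it holds trivially once $c\le1/\kappa_0$. $\square$

**Remark 4.1** Estimate (20) also covers random directions. Let $\psi$ have a convex kink, and let $n\geq3$ and $\kappa>\kappa_0$. By Fubini's theorem, for any fixed distribution of $s$, some problem in $\mathcal P(n,\kappa)$ has a nonstationary point at which all Newton trials fail and $s$ has a negative directional derivative with probability at most $(c\kappa)^{-(n-2)}$.

## 5 Examples

**Example 5.1. Minimum Function.** For $\phi=\min$, every point $(a,a)$ with $a<0$ is a convex kink. A small instance of failure, for the coordinate poll set and the values $\lambda=1/2$, $M=4$ used in Ref. 1, is

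$$A=\begin{pmatrix}3&-2&-24\\-2&3&-24\\-24&-24&1200\end{pmatrix},\qquad q=\begin{pmatrix}0\\0\\-47\end{pmatrix},\qquad x_0=\begin{pmatrix}-1\\-1\\0\end{pmatrix}.$$

The matrix is positive definite, $F(x_0)=(-1,-1,1)$ and $\|H(x_0)\|=\sqrt2$. Every choice in (3) gives $d=(1,1,0)$. At all trial points $F_3\le-2$, so the Newton trials fail.

The convex function $\frac12\sum_i\max(0,-x_i,-F_i(x))^2$ is at most $\theta$ and equals it at $x_0$. Its derivatives at $x_0$ along $e_1,-e_1,e_2,-e_2,e_3,-e_3$ are $1,3,1,3,48,0$. Hence all polls fail, for every steplength.

**Example 5.2. Piecewise Affine Functions.** If $\phi$ is admissible and piecewise affine, then $\psi$ has a convex kink. Indeed, $g=\phi(-1,\cdot)$ is negative. If $\psi$ had no convex kink, the slope of $g$ could only jump upward, so $g$ would be convex. A convex function on $\mathbb R$ which is bounded above is constant, and this contradicts (2).

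**Example 5.3. Signed Distance.** The signed distance to the boundary of the nonnegative quadrant is

$$\phi_d(a,b)=\min(a_+,b_+)-\sqrt{a_-^2+b_-^2}.$$

It is admissible, and it equals $\min(a,b)$ unless both arguments are negative. Here

$$2\psi(a,b)=\min(a_+,b_+)^2+a_-^2+b_-^2 .$$

This function is nondifferentiable on the half-line $a=b>0$, but it has no convex kink. Hence Theorems 2.1 and 2.2 apply.

If $F$ is affine with a P-matrix, the remainder in (7) vanishes near $x^*$. Indeed, $\phi_d$ is linear near each of its zeros other than the origin, and homogeneity gives $\phi_d(a,b)=ua+vb$ for all $(u,v)\in\partial\phi_d(a,b)$. The original hybrid method with $\phi_d$ therefore solves every such problem in finitely many iterations from every starting point. It keeps the finite termination known locally for the minimum function (Ref. 21).

**Example 5.4. Order of the Arguments.** The function $\phi(a,b)=\phi_d(a,b)-a_-$ is admissible. For $a\ge0$ it coincides with $\phi_d$, and for $a<0$ it is continuously differentiable in $b$. So $\psi$ has no convex kink, and $2n$ directions suffice.

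However, the slope of $\psi(\cdot,b)$ jumps upward at $a=0$ when $b<0$. Exchanging the two arguments of $\phi$ therefore creates convex kinks. For the exchanged function, Theorem 3.1 and the exponential lower bound of Theorem 4.1 apply.

## 6 Conclusions and Perspectives

For admissible NCP-functions and uniform P-functions, the smoothness assumption of Ref. 1 can be replaced by the absence of convex kinks in the second variable, and by no weaker condition on $\phi$. When this condition fails, adding fixed poll directions restores global convergence on symmetric positive definite linear problems only under a bound on the condition number. For a sufficiently large bound, exponentially many directions are needed.

The negative results concern polls of the natural merit function along directions fixed in advance, and a linesearch with a bounded number of trials. They do not apply to methods which use a second merit function or compute additional directions from the Jacobian.

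Three questions remain open. The exponents in Theorem 4.1 differ by two. Its lower bound uses one exceptional starting point, and we do not know how many directions are needed for convergence from almost every point at a fixed condition number. Finally, both halves of the characterization use piecewise smoothness, and general semismooth NCP-functions may require a different condition.
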